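\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\trim}{trim}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\err}{err}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\kzmC}{\textsc{$(k,z,m)$-Robust Clustering}\xspace}
\newcommand{\kztC}{\textsc{$(k,z,t)$-Robust Clustering}\xspace}
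\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\title{A Short Proof that Robust Clustering Has Small Coresets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Jiang, Lou and Wu~\cite{HJLW23} proved that Euclidean $(k,z)$-clustering with $m$ outliers has $\eps$-coresets of size $O(m)+2^{O(z\log z)}\tilde O(k^3\eps^{-3z-2})$, computable in near-linear time.
We give a short proof of their theorem, which also lowers the second term to $2^{O(z\log z)}k^3\eps^{-2z}$.
The algorithm samples directly from each cluster of an approximate solution.
The analysis writes the $z$-th power of a distance as an average over projections onto a line, where the sampling error is bounded by one summation by parts.
It needs no decomposition into rings, nets, chaining, VC theory, terminal embedding or earlier coreset theorem.
It quotes three textbook inequalities: symmetrization, contraction, and Doob's maximal inequality.
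\end{abstract}

\section{Introduction}
\label{sec:intro}

We give a short, self-contained proof that Euclidean clustering with $m$ outliers has coresets of size $O(m)+\poly(k/\eps)$.

\paragraph{Robust Clustering}
A few remote points can dictate the optimal centers of a clustering instance.
The formulation of~\cite{CKMN01} prevents this by letting a solution discard $m$ points.
For a dataset $P\subset\R^d$ and an exponent $z\ge1$, the \kzmC problem asks for a set $C$ of $k$ centers minimizing
\begin{equation}
\label{eq:cost}
\cost_z^{(m)}(P,C):=\min_{L\subseteq P,\ |L|=m}\ \sum_{x\in P\setminus L}\dist(x,C)^z,
\qquad \dist(x,C):=\min_{c\in C}\|x-c\|.
\end{equation}
The cases $z=1$ and $z=2$ are the robust versions of \textsc{$k$-Median} and \textsc{$k$-Means}.

\paragraph{Coresets}
An $\eps$-coreset is a weighted subset of $P$ that gives the value of (\ref{eq:cost}) up to a factor $1\pm\eps$ for all $C$ at once.
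The first construction had size exponential in $k+m$~\cite{FS12}.
Huang, Jiang, Lou and Wu~\cite{HJLW23} achieved size $O(m)+\tilde O(k^3\eps^{-3z-2})$ for fixed $z$, and showed that $\Omega(m)$ points are necessary.
The second term was later reduced to $\tilde O(k^2\eps^{-2z-2})$~\cite{HLLW25} and to $\tilde O(k\eps^{-2z-2})$~\cite{HJLW26}.
The optimal size is now known up to logarithmic factors~\cite{HLW26}.

\paragraph{Existing Proofs}
Each of these $O(m)+\poly(k/\eps)$ bounds is proved by cutting the clusters of an approximate solution into pieces according to distance from the center, and treating different kinds of pieces differently.
The proof in~\cite{HJLW23} starts from the decomposition into rings and groups of~\cite{BCJ22}.
For rings it uses VC theory, terminal embeddings~\cite{NN19} and iterative size reduction~\cite{BJKW21}.
For groups it uses two-point coresets and a case analysis that locates the outliers.
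The proof in~\cite{HLLW25} refines the same framework.
The proofs in~\cite{HJLW26,HLW26} use a decomposition into unions of balls of equal radius, followed by chaining.

\subsection{Our contributions}
\label{sec:contribution}

We reprove the main theorem of~\cite{HJLW23} with a simpler algorithm and a simpler analysis.

\begin{theorem}[Informal; see Theorem~\ref{thm:main}]
\label{thm:intro}
Given $P\subset\R^d$, $z\ge1$, $\eps\in(0,1)$, integers $k,m\ge1$ and a coarse approximate solution, one can compute in near-linear time a weighted subset of size $O(m)+2^{O(z\log z)}k^3\eps^{-2z}$ that is, with probability at least $0.9$, an $\eps$-coreset of $P$ for \kzmC.
\end{theorem}

The formal statement keeps every guarantee of~\cite[Theorem~3.1]{HJLW23}.
It covers every real $z\ge1$, starts from an arbitrary tri-criteria approximation, has the same coefficient on $m$ and the same running time, and holds for all outlier budgets $t\le m$ simultaneously.
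The second term of the size is smaller by a factor $\eps^{-z-2}$ and contains no logarithm of $k$ or $1/\eps$.
Our aim is simplicity, and we do not match the near-optimal size of~\cite{HLW26}.

\subsection{Technical Overview}
\label{sec:overview}

As in~\cite{HJLW23}, we store the outliers of the approximate solution and group the other points by nearest center.
Consider one cluster.
Put its center at the origin, and let $A=\sum_x\|x\|^z$ be its cost.
We can afford a relative error $\eps$ and an additive error $\eps A$.

\paragraph{Handling Outliers}
By duality, the sum of all but the $t$ largest values of a function $f\ge0$ equals $\max_{\tau\ge0}\big(\sum_x\min\{f(x),\tau\}-t\tau\big)$.
So it suffices to estimate the ordinary sums $\sum_x\min\{f(x),\tau\}$ with small additive error, and we never ask which points are outliers.
Our sample has exactly the same total weight as the cluster, so we may subtract any constant from the summands.
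For $z=1$, subtracting the value at the origin leaves summands of magnitude at most $\|x\|$.
This is what importance sampling needs in order to have error $\eps A$.

\paragraph{Handling Distant Centers and High Dimension}
Two difficulties remain.
For $z>1$, the difference $\|x-c\|^z-\|c\|^z$ is unbounded as the center $c$ moves away.
Also, the error must be uniform over $c\in\R^d$ with no dependence on $d$.
One definition resolves both.
For a suitably scaled Gaussian vector $\xi$ we have $\|x-c\|^z=\E|y-s|^z$, where $y=\langle\xi,x\rangle$ and $s=\langle\xi,c\rangle$.
Inside this expectation, we round $y$ to $0$ whenever $|y|$ is tiny compared with $|s|$.
This changes each cost by a factor $1\pm\eps$.
After rounding, $|y-s|^z-|s|^z$ becomes $|y|^z\psi(s/y)$ for one fixed function $\psi$ of bounded variation.
If we sort the sample by $1/y$ and sum by parts, the error for all $s$ is controlled by the maximum of a single random walk.
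The contraction inequality then takes us from one center to $k$ centers.

\subsection{Other Related Work}
\label{sec:related}

\paragraph{Duality and Mass Preservation}
The dual formula above is classical (see~\cite{OT03}) and is applied to robust coresets in~\cite[Lemma~1.1]{HLW26}.
The work closest to ours is that of Prabhu, Schwiegelshohn, Shyam and Waingarten~\cite{PSSW27} on capacitated clustering with $z\in\{1,2\}$.
They also pass to a dual, preserve the mass of each cluster, subtract the value at its center (a device they attribute to~\cite{CSS21}), and move a point to that center when it is served from far away.
Their Euclidean algorithm also avoids rings.
We claim no novelty for any of these ideas.
Their dimension-free bound relies on a union bound over discretized solutions, terminal embeddings, and the coresets of~\cite{BCJ22,HLLW25} as a black box.
In our proof, rounding inside the Gaussian average (Lemma~\ref{lem:surrogate}) takes the place of such tools, and we have not seen this step elsewhere.
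Our sampler is a variant of sensitivity sampling~\cite{LS10,FL11}.
It is both unbiased and mass-preserving, so the weights need no later correction.

\paragraph{Projections and Rademacher Averages}
The Gaussian identity is the classical isometric embedding of Euclidean space into $L_z$.
Carmel and Krauthgamer~\cite{CK25} analyze uniform sampling for the $1$-median in $\ell_1$ through one-dimensional threshold functions, which is similar in spirit.
Paying a factor $k$ in a Rademacher average to pass from one center to $k$ is a standard step, used for \textsc{$k$-Means} in~\cite{BDL08}.

\paragraph{Reductions to Clustering without Outliers}
Jiang and Lou~\cite{JL25} turn any coreset construction for clustering without outliers into a robust one.
This adds about $\min\{km\eps^{-1},m\eps^{-2z}\}$ points rather than $O(m)$, so it does not give Theorem~\ref{thm:intro}.

\section{Preliminaries}
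\label{sec:prelim}

Throughout, $P\subset\R^d$ is a set of $n\ge m$ points, and $\|\cdot\|$ is the Euclidean norm.
A \emph{center set} consists of $k$ points of $\R^d$, not necessarily distinct.
We read $2^{O(z\log z)}$ as $(2z)^{O(z)}$.

\paragraph{Weighted Cost Functions}
A \emph{weighted subset} $(S,w)$ of $P$ is a function $w:P\to\R_{\ge0}$ together with its support $S$.
Its size is $|S|$, and we write $w(X)=\sum_{x\in X}w(x)$.
The dataset itself has the all-ones weight $\mathbf 1$.
For $f:P\to\R_{\ge0}$ and real $0\le t\le w(P)$, let
\[
\trim^{(t)}(w,f):=\min\Big\{\sum_{x\in P}\big(w(x)-r(x)\big)f(x)\ :\ 0\le r\le w,\ r(P)=t\Big\}.
\]
This quantity is monotone and positively homogeneous in $f$.
We set $\cost_z^{(t)}(S,C):=\trim^{(t)}(w,\dist(\cdot,C)^z)$, which agrees with (\ref{eq:cost}) for unit weights and integer $t$.
Let $\opt_z^{(m)}(P):=\min_C\cost_z^{(m)}(P,C)$.

\begin{definition}[Coreset]
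A weighted subset $(S,w)$ of $P$ is an \emph{$\eps$-coreset} for \kztC if $|\cost_z^{(t)}(S,C)-\cost_z^{(t)}(P,C)|\le\eps\cdot\cost_z^{(t)}(P,C)$ for every center set $C$.
\end{definition}

\begin{definition}[$(\alpha,\beta,\gamma)$-Approximation]
For $\alpha,\beta,\gamma\ge1$, a set $C^*\subset\R^d$ is an \emph{$(\alpha,\beta,\gamma)$-approximation} for $P$ if $|C^*|\le\beta k$ and $\cost_z^{(\gamma m)}(P,C^*)\le\alpha\cdot\opt_z^{(m)}(P)$.
\end{definition}

We take $\gamma m$ to be an integer less than $n$.
Rounding it up adds at most one point to the coreset, and if it reaches $n$ we can output $P$.

\begin{fact}[Duality]
\label{fact:dual}
$\trim^{(t)}(w,f)=\max_{\tau\ge0}\big(\sum_{x\in P}w(x)\min\{f(x),\tau\}-t\tau\big)$.
In particular, $\trim^{(t)}(w,f)$ is nonincreasing in $t$.
\end{fact}

\begin{proof}
For every feasible $r$ and every $\tau\ge0$,
\[
\sum(w-r)f\ \ge\ \sum(w-r)\min\{f,\tau\}\ \ge\ \sum w\min\{f,\tau\}-t\tau .
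\]
Both steps are equalities if $r$ removes weight in decreasing order of $f$ and $\tau$ is the largest value of $f$ that retains positive weight (or $\tau=0$ if no weight remains).
\end{proof}

\paragraph{Rademacher Averages}
Let $\sigma_1,\dots,\sigma_N$ be independent uniform signs.
For a nonempty bounded set $U\subset\R^N$, let $\Rad(U):=\E\sup_{u\in U}\sum_\ell\sigma_\ell u_\ell$.
By definition, $\Rad(-U)=\Rad(U)$ and $\Rad(U+V)=\Rad(U)+\Rad(V)$.

\begin{fact}[Textbook inequalities]
\label{fact:textbook}
The following hold.
\begin{enumerate}
\item \emph{(Symmetrization~\cite[Lemma~26.2]{SB14})}
Let $Z_1,\dots,Z_N$ be i.i.d.\ with values in a finite set, and let $\mathcal F$ be a uniformly bounded class of real functions on that set with $0\in\mathcal F$. Then\footnote{The cited lemma is one-sided and has constant $2$. We apply it to $\mathcal F$ and $-\mathcal F$ and add the results. Both one-sided suprema are nonnegative because $0\in\mathcal F$.}
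\[
\E\sup_{F\in\mathcal F}\Big|\sum_\ell\big(F(Z_\ell)-\E F(Z_\ell)\big)\Big|\le4\,\E\Rad\big(\{(F(Z_\ell))_\ell:F\in\mathcal F\}\big).
\]
\item \emph{(Contraction~\cite[Lemma~26.9]{SB14})}
$\Rad(\{(|u_\ell|)_\ell:u\in U\})\le\Rad(U)$.
\item \emph{(Doob's inequality~\cite[Theorem~4.4.4]{Dur19})}
If $e_1,\dots,e_N\in\R$ and $M_j=\sum_{\ell\le j}\sigma_\ell e_\ell$, then $\E\max_j|M_j|\le2(\sum_\ell e_\ell^2)^{1/2}$.
\end{enumerate}
\end{fact}

The coordinatewise minimum of two vectors is $\min\{u,v\}=\frac12(u+v)-\frac12|u-v|$, so contraction gives
\begin{equation}
\label{eq:min}
\Rad\big(\{\min\{u,v\}:u\in U,\ v\in V\}\big)\le\Rad(U)+\Rad(V).
\end{equation}
For $h:\R\to\R$, let $\|h\|_\BV$ be $\sup|h|$ plus the total variation of $h$.
The next estimate is standard.

\begin{lemma}[Summation by parts]
\label{lem:abel}
For all reals $e_1,\dots,e_N$ and $u_1,\dots,u_N$, and all $B\ge0$,
\[
\E\sup_{\|h\|_\BV\le B}\Big|\sum_\ell\sigma_\ell e_\ell h(u_\ell)\Big|\le2B\Big(\sum_\ell e_\ell^2\Big)^{1/2}.
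\]
\end{lemma}

\begin{proof}
Relabel so that $u_1\le\dots\le u_N$, and let $M_j=\sum_{\ell\le j}\sigma_\ell e_\ell$.
The sum on the left equals $M_Nh(u_N)+\sum_{j<N}M_j\big(h(u_j)-h(u_{j+1})\big)$, whose absolute value is at most $B\max_j|M_j|$.
Now apply Doob's inequality.
\end{proof}

\section{Coresets for \texorpdfstring{\kzmC}{(k,z,m)-Robust Clustering}}
\label{sec:main}

We state the theorem, define the rounded cost in Section~\ref{sec:surrogate}, and derive the theorem from two lemmas in Section~\ref{sec:proof_main}.
The lemmas are proved in Sections~\ref{sec:one_center} and~\ref{sec:cluster}.

\begin{theorem}
\label{thm:main}
Let $P\subset\R^d$ have $n$ points, let $k,m\ge1$ be integers, and let $z\ge1$ and $\eps\in(0,1)$.
Given an $(\alpha,\beta,\gamma)$-approximation $C^*$, Algorithm~\ref{alg:main} outputs a weighted subset $(S,w)$ of $P$ with
\[
|S|\le\gamma m+2^{O(z\log z)}\cdot\beta k^3\eps^{-2z}.
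\]
With probability at least $0.9$, it is an $\alpha\eps$-coreset for \kztC for all real $t\in[0,m]$ simultaneously.
With $\alpha^2$ times as many samples, the same holds with $\eps$ in place of $\alpha\eps$.
The algorithm assigns each point to its nearest center in $C^*$ and then uses $O(nd)$ further time.
\end{theorem}

\begin{remark}
The nearest-center assignment is also the first step in~\cite{HJLW23}.
It takes $O(nd|C^*|)$ time, which is counted there as $O(nkd)$.
With the same accounting, if $C^*$ is found in time $\mathcal A(n,k,d,z)$, our total time is $\mathcal A(n,k,d,z)+O(nkd)$.
Theorem~\ref{thm:intro} is the case $\alpha=2^{O(z)}$ and $\beta,\gamma=O(1)$.
Such a $C^*$ is obtained in near-linear time from~\cite{BVX19}, exactly as in~\cite[Appendix~A]{HJLW23}.
\end{remark}

\subsection{A Rounded Cost Function}
\label{sec:surrogate}

Let $G$ be a standard normal variable, and fix the constants
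\[
R:=1+\frac{5z}{\eps},\qquad K:=z(R+1)^{z-1},\qquad \kappa:=\frac{(\E|G|^{2z})^{1/2}}{\E|G|^z}.
\]
Then $K\le z(7z/\eps)^{z-1}$ and $\kappa\ge1$.
Since $\E|G|^p=2^{p/2}\Gamma(\frac{p+1}2)/\sqrt\pi$, Stirling's formula gives $\kappa=2^{O(z)}$.
Let $\xi$ be a standard Gaussian vector in $\R^d$ divided by $(\E|G|^z)^{1/z}$.
By rotation invariance, every $v\in\R^d$ satisfies
\begin{equation}
\label{eq:gauss}
\E|\langle\xi,v\rangle|^z=\|v\|^z
\qquad\text{and}\qquad
\E|\langle\xi,v\rangle|^{2z}=\kappa^2\|v\|^{2z}.
\end{equation}

\begin{definition}[Rounded cost difference]
For $y,s\in\R$ and $x,c\in\R^d$, let
\[
\delta(y,s):=\begin{cases}|y-s|^z-|s|^z&\text{if }|s|<R|y|,\\ 0&\text{otherwise,}\end{cases}
\qquad\qquad
\Delta_c(x):=\E_\xi\,\delta\big(\langle\xi,x\rangle,\langle\xi,c\rangle\big).
\]
\end{definition}

The function $\Delta_c(x)$ stands in for $\|x-c\|^z-\|c\|^z$.
It is used only in the analysis.
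Call a sequence $(x_\ell,a_\ell)_{\ell=1}^N$ in $\R^d\times\R_{\ge0}$ \emph{$A$-bounded} if $a_\ell\|x_\ell\|^z\le A$ for all $\ell$.

\begin{lemma}[One center]
\label{lem:surrogate}
For all $x,c\in\R^d$ and every $A$-bounded sequence $(x_\ell,a_\ell)_{\ell=1}^N$,
\begin{enumerate}
\item[(a)] $\|c\|^z+\Delta_c(x)\in(1\pm\eps/4)\cdot\|x-c\|^z$;
\item[(b)] $|\Delta_c(x)|\le K\|x\|^z$;
\item[(c)] $\E_\sigma\sup_{c\in\R^d}\big|\sum_\ell\sigma_\ell a_\ell\Delta_c(x_\ell)\big|\le10\kappa KA\sqrt N$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof_main}

\paragraph{Coreset Construction Algorithm}
Let
\[
N_0:=\big(6000\,\kappa(k+1)K/\eps\big)^2\le2^{O(z\log z)}k^2\eps^{-2z}.
\]
We run Algorithm~\ref{alg:main} with $N=\lceil N_0\rceil$ for error $\alpha\eps$, and with $N=\lceil\alpha^2N_0\rceil$ for error $\eps$.
Each round makes two draws from a cluster.
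The first represents the points of above-average cost, and the second receives the weight that is left over.

\begin{algorithm}[ht]
\caption{Sampling with exact cluster weights}
\label{alg:main}
\begin{algorithmic}[1]
\Require dataset $P$, an $(\alpha,\beta,\gamma)$-approximation $C^*=\{c_i^*\}_i$, number of rounds $N$
\State let $L^*$ be the $\gamma m$ points furthest from $C^*$; set $w\gets1$ on $L^*$ and $w\gets0$ elsewhere
\State split $P\setminus L^*$ into clusters $P_i$ by nearest center $c_i^*$, and let $A_i\gets\sum_{p\in P_i}\|p-c_i^*\|^z$
\State set $w\gets1$ on every cluster with $|P_i|\le N$
\For{each cluster with $|P_i|>N$}
  \State call $p\in P_i$ \emph{light} if $\|p-c_i^*\|^z\le A_i/|P_i|$, and \emph{heavy} otherwise
  \For{$N$ independent rounds}
    \State draw $x\in P_i$ with probability $\|x-c_i^*\|^z/A_i$
    \State independently draw $x'$ uniformly from the light points of $P_i$
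    \State let $a\gets A_i/\|x-c_i^*\|^z$ if $x$ is heavy and $a\gets0$ otherwise; let $a'\gets|P_i|-a$
    \State add $a/N$ to $w(x)$ and $a'/N$ to $w(x')$
  \EndFor
\EndFor
\State \Return $w$ and its support $S$
\end{algorithmic}
\end{algorithm}

The draws are well defined: a cluster with at least two points has $A_i>0$,\footnote{If repeated points are allowed, a cluster with $A_i=0$ is represented exactly by one point of weight $|P_i|$.} and by averaging it has a light point.
A heavy $x$ gives $a<|P_i|$, so $a,a'\ge0$.
Since $a+a'=|P_i|$ in every round, we always have $w(P_i)=|P_i|$, and hence $w(P)=n$.

The output has at most $\gamma m+2N\beta k$ points, as claimed.
Once the nearest centers are known, the distances take $O(nd)$ time, and $L^*$ is found by linear-time selection.
The $N<|P_i|$ rounds in $P_i$ take $O(|P_i|)$ time in total with an alias table~\cite{Vos91}.

\paragraph{Error Analysis}
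For a center set $C$, define the \emph{rounded cost} $f_C$ on $P$ by $f_C(x):=\dist(x,C)^z$ for $x\in L^*$ and
\[
f_C(x):=\min_{c\in C}\big(\|c-c_i^*\|^z+\Delta_{c-c_i^*}(x-c_i^*)\big)\qquad\text{for }x\in P_i.
\]
By Lemma~\ref{lem:surrogate}(a),
\begin{equation}
\label{eq:close}
f_C(x)\in(1\pm\eps/4)\cdot\dist(x,C)^z\qquad\text{for all }x\in P.
\end{equation}
The error of cluster $P_i$ is the following supremum over all center sets and thresholds:
\[
\err_i:=\sup_{C,\ \tau\ge0}\Big|\sum_{x\in P_i}\big(w(x)-1\big)\min\{f_C(x),\tau\}\Big|.
\]

\begin{lemma}[One cluster]
\label{lem:cluster}
For every $i$, $\E[\err_i]\le144\,\kappa(k+1)KA_i/\sqrt N$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only the coreset property remains.
Let $\Phi:=\sum_iA_i=\cost_z^{(\gamma m)}(P,C^*)$.
Since $N\ge N_0$, Lemma~\ref{lem:cluster} gives $\E\sum_i\err_i\le\eps\Phi/40$.
By Markov's inequality, $\sum_i\err_i\le\eps\Phi/4$ with probability at least $0.9$.
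Assume that this event occurs.

Take any center set $C$ and any $t\in[0,m]$, and write $u=\cost_z^{(t)}(P,C)$ and $v=\cost_z^{(t)}(S,C)$.
Note that $\Phi\le\alpha\opt_z^{(m)}(P)\le\alpha u$.
Apply Fact~\ref{fact:dual} to $f_C$, once with weights $w$ and once with weights $\mathbf 1$.
Since $w=1$ on $L^*$, the two expressions being maximized differ by at most $\sum_i\err_i$ at every $\tau$.
Therefore
\begin{equation}
\label{eq:additive}
\big|\trim^{(t)}(w,f_C)-\trim^{(t)}(\mathbf 1,f_C)\big|\le\sum_i\err_i\le\frac{\eps}4\,\alpha u.
\end{equation}
By (\ref{eq:close}) and the monotonicity and homogeneity of $\trim^{(t)}$, the two terms on the left lie in $(1\pm\eps/4)v$ and $(1\pm\eps/4)u$, respectively.
Hence
\[
|v-u|\le\frac\eps4\,(v+u+\alpha u)\le\frac14|v-u|+\frac34\,\alpha\eps u,
\]
which gives $|v-u|\le\alpha\eps u$.

If $N\ge\alpha^2N_0$, the same use of Markov's inequality gives $\sum_i\err_i\le\eps\Phi/(4\alpha)$.
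Then (\ref{eq:additive}) holds with $1$ in place of $\alpha$, and we obtain $|v-u|\le\eps u$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:surrogate}: Error Analysis for One Center}
\label{sec:one_center}

\begin{proof}
(a) We claim that $|s|^z+\delta(y,s)\in(1\pm\eps/4)|y-s|^z$ for all $y,s\in\R$.
If $|s|<R|y|$, the left side equals $|y-s|^z$.
Otherwise it equals $|s|^z$, and $|y-s|\ge(R-1)|y|$, so
\[
\big||s|-|y-s|\big|\le|y|\le\frac{\eps}{5z}\,|y-s|.
\]
The claim follows because $(1-\frac\eps{5z})^z\ge1-\frac\eps5$ and $(1+\frac\eps{5z})^z\le e^{\eps/5}\le1+\frac\eps4$.
Now substitute $y=\langle\xi,x\rangle$ and $s=\langle\xi,c\rangle$, take expectations, and use (\ref{eq:gauss}).

\medskip
(b) For $y\ne0$ we have $\delta(y,s)=|y|^z\psi(s/y)$, where
\[
\psi(v):=\begin{cases}|v-1|^z-|v|^z&\text{if }|v|<R,\\ 0&\text{otherwise.}\end{cases}
\]
The mean value theorem gives $|\psi|\le z(R+1)^{z-1}=K$.
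As $\delta(0,s)=0$, we have $|\delta(y,s)|\le K|y|^z$ for all $y$ and $s$, and (b) follows from (\ref{eq:gauss}).

\medskip
(c) Since $|\cdot|^z$ is convex, $\psi$ is nonincreasing on $(-R,R)$.
Its variation is thus at most $2K$ on this interval, plus a jump of at most $K$ at each end.
So for every $s\in\R$, the function $h_s(u):=\psi(su)$ has $\|h_s\|_\BV\le5K$.

Fix $\xi$, and put $y_\ell=\langle\xi,x_\ell\rangle$, $e_\ell=a_\ell|y_\ell|^z$ and $u_\ell=1/y_\ell$ (with $u_\ell=0$ if $y_\ell=0$).
These numbers do not depend on $s$, and $a_\ell\delta(y_\ell,s)=e_\ell h_s(u_\ell)$.
We move the supremum inside $\E_\xi$ and apply Lemma~\ref{lem:abel} for each $\xi$:\footnote{The supremum over $s$ is measurable in $\xi$. The sum is continuous in $s$ from the side away from $0$, so rational $s$ suffice.}
\[
\E_\sigma\sup_{c}\Big|\sum_\ell\sigma_\ell a_\ell\Delta_c(x_\ell)\Big|
\le\E_\xi\E_\sigma\sup_{s\in\R}\Big|\sum_\ell\sigma_\ell e_\ell h_s(u_\ell)\Big|
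\le10K\,\E_\xi\Big(\sum_\ell e_\ell^2\Big)^{1/2}.
\]
By (\ref{eq:gauss}), $\E_\xi\, e_\ell^2=\kappa^2a_\ell^2\|x_\ell\|^{2z}\le\kappa^2A^2$.
Jensen's inequality now bounds the right side by $10\kappa KA\sqrt N$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cluster}: Error Analysis for One Cluster}
\label{sec:cluster}

\begin{proof}
If $|P_i|\le N$ then $\err_i=0$, so assume $|P_i|>N$.
Translate so that $c_i^*=0$, and write $A=A_i$.
Let $\mathcal H$ be the class of functions
\[
x\mapsto D(x)+\min\{\lambda,2K\|x\|^z\},
\qquad\text{where } D\in\{0\}\cup\{\Delta_c:c\in\R^d\}\text{ and }\lambda\ge0.
\]
Let $\mathcal G$ be the class of pointwise minima of $k+1$ members of $\mathcal H$, with repetition allowed.
Then $0\in\mathcal G$, and by Lemma~\ref{lem:surrogate}(b) every $g\in\mathcal G$ satisfies $|g(x)|\le3K\|x\|^z$.

\medskip\noindent\textbf{Step 1: Subtracting a constant.}
Fix $C=\{c_1,\dots,c_k\}$ and $\tau\ge0$, and let $\mu=\min\{\tau,\|c_1\|^z,\dots,\|c_k\|^z\}$.
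Put $(D_0,\lambda_0)=(0,\tau-\mu)$, and $(D_j,\lambda_j)=(\Delta_{c_j},\|c_j\|^z-\mu)$ for $1\le j\le k$.
For $x\in P_i$,
\[
\min\{f_C(x),\tau\}-\mu=\min_{0\le j\le k}\big(D_j(x)+\lambda_j\big).
\]
All $\lambda_j$ are nonnegative, and at least one is zero.
Replace each $\lambda_j$ by $\min\{\lambda_j,2K\|x\|^z\}$.
A term with $\lambda_j=0$ is unchanged, and it is at most $K\|x\|^z$ by Lemma~\ref{lem:surrogate}(b).
By the same bound, any term that changes is at least $K\|x\|^z$ both before and after.
So the minimum is unchanged, and $\min\{f_C,\tau\}-\mu$ agrees on $P_i$ with a member of $\mathcal G$.
Since $w(P_i)=|P_i|$, the constant $\mu$ contributes nothing to the error, and we get
\begin{equation}
\label{eq:reduce}
\err_i\le\sup_{g\in\mathcal G}\Big|\sum_{p\in P_i}\big(w(p)-1\big)g(p)\Big|.
\end{equation}

\medskip\noindent\textbf{Step 2: From one center to $k$ centers.}
Fix an $A$-bounded sequence $(x_\ell,a_\ell)_{\ell=1}^N$.
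For a class $\mathcal F$, write $\Rad(\mathcal F)$ for the Rademacher average of $\{(a_\ell f(x_\ell))_\ell:f\in\mathcal F\}$.
The terms $D$ contribute at most $10\kappa KA\sqrt N$ to $\Rad(\mathcal H)$, by Lemma~\ref{lem:surrogate}(c).
The other terms vanish when $x_\ell=0$, and otherwise
\[
a_\ell\min\{\lambda,2K\|x_\ell\|^z\}=a_\ell\|x_\ell\|^z\cdot h\big(\|x_\ell\|^{-z}\big),
\qquad\text{where } h(u)=\min\{\lambda\max\{u,0\},2K\}.
\]
This $h$ is monotone with values in $[0,2K]$, so $\|h\|_\BV\le4K$.
By Lemma~\ref{lem:abel}, these terms contribute at most $8KA\sqrt N$.
Multiplying by $a_\ell\ge0$ commutes with taking minima, so $k$ applications of (\ref{eq:min}) give
\begin{equation}
\label{eq:radG}
\Rad(\mathcal G)\le(k+1)\Rad(\mathcal H)\le18\,\kappa(k+1)KA\sqrt N.
\end{equation}

\medskip\noindent\textbf{Step 3: Sampling.}
Let $Z=(x,a,x',a')$ be the outcome of a round.
For $g:P_i\to\R$, put $F_g(Z)=a\,g(x)+a'g(x')$.
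By the choice of $a$, we have $\E[a\,g(x)]=\sum_{p\text{ heavy}}g(p)$.
Taking $g=1$ shows that $\E a$ is the number of heavy points, so $\E a'$ is the number of light points.
Since $x'$ is uniform on the light points and independent of $a'$, we get $\E[a'g(x')]=\sum_{p\text{ light}}g(p)$.
Thus $\E F_g(Z)=\sum_{p\in P_i}g(p)$.
Writing $Z_\ell=(x_\ell,a_\ell,x'_\ell,a'_\ell)$ for round $\ell$, we have
\begin{equation}
\label{eq:iid}
\sum_{p\in P_i}\big(w(p)-1\big)g(p)=\frac1N\sum_{\ell=1}^N\big(F_g(Z_\ell)-\E F_g(Z_\ell)\big).
\end{equation}
In every outcome, both $(x_\ell,a_\ell)_\ell$ and $(x'_\ell,a'_\ell)_\ell$ are $A$-bounded.
Indeed, $a_\ell\|x_\ell\|^z\in\{0,A\}$, while $a'_\ell\le|P_i|$ and $\|x'_\ell\|^z\le A/|P_i|$.
Applying (\ref{eq:radG}) to the two sequences and adding, we obtain
\[
\Rad\big(\{(F_g(Z_\ell))_\ell:g\in\mathcal G\}\big)\le36\,\kappa(k+1)KA\sqrt N.
\]
Finally, (\ref{eq:reduce}), (\ref{eq:iid}) and symmetrization give
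\[
\E[\err_i]\le\frac4N\cdot36\,\kappa(k+1)KA\sqrt N=\frac{144\,\kappa(k+1)KA}{\sqrt N}.\qedhere
\]
\end{proof}

\begin{thebibliography}{CKMN01}

\bibitem[BCJ$^+$22]{BCJ22}
Vladimir Braverman, Vincent Cohen-Addad, Shaofeng H.-C. Jiang, Robert Krauthgamer, Chris Schwiegelshohn, Mads Bech Toftrup, and Xuan Wu.
\newblock The power of uniform sampling for coresets.
\newblock In \emph{FOCS}, 2022. arXiv:2209.01901.

\bibitem[BDL08]{BDL08}
G\'erard Biau, Luc Devroye, and G\'abor Lugosi.
\newblock On the performance of clustering in Hilbert spaces.
\newblock \emph{IEEE Trans. Inf. Theory}, 54(2):781--790, 2008.

\bibitem[BJKW21]{BJKW21}
Vladimir Braverman, Shaofeng H.-C. Jiang, Robert Krauthgamer, and Xuan Wu.
\newblock Coresets for clustering in excluded-minor graphs and beyond.
\newblock In \emph{SODA}, pages 2679--2696, 2021.

\bibitem[BVX19]{BVX19}
Aditya Bhaskara, Sharvaree Vadgama, and Hong Xu.
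\newblock Greedy sampling for approximate clustering in the presence of outliers.
\newblock In \emph{NeurIPS}, pages 11146--11155, 2019.

\bibitem[CK25]{CK25}
Amir Carmel and Robert Krauthgamer.
\newblock Stable coresets: Unleashing the power of uniform sampling.
\newblock arXiv:2509.22189, 2025.

\bibitem[CKMN01]{CKMN01}
Moses Charikar, Samir Khuller, David M. Mount, and Giri Narasimhan.
\newblock Algorithms for facility location problems with outliers.
\newblock In \emph{SODA}, pages 642--651, 2001.

\bibitem[CSS21]{CSS21}
Vincent Cohen-Addad, David Saulpic, and Chris Schwiegelshohn.
\newblock A new coreset framework for clustering.
\newblock In \emph{STOC}, pages 169--182, 2021.

\bibitem[Dur19]{Dur19}
Rick Durrett.
\newblock \emph{Probability: Theory and Examples}.
\newblock Cambridge University Press, 5th edition, 2019.

\bibitem[FL11]{FL11}
Dan Feldman and Michael Langberg.
\newblock A unified framework for approximating and clustering data.
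\newblock In \emph{STOC}, pages 569--578, 2011.

\bibitem[FS12]{FS12}
Dan Feldman and Leonard J. Schulman.
\newblock Data reduction for weighted and outlier-resistant clustering.
\newblock In \emph{SODA}, pages 1343--1354, 2012.

\bibitem[HJLW23]{HJLW23}
Lingxiao Huang, Shaofeng H.-C. Jiang, Jianing Lou, and Xuan Wu.
\newblock Near-optimal coresets for robust clustering.
\newblock In \emph{ICLR}, 2023. arXiv:2210.10394.

\bibitem[HJLW26]{HJLW26}
Lingxiao Huang, Zhenyu Jiang, Yi Li, and Xuan Wu.
\newblock Towards tight robust coresets for $k$-medians clustering.
\newblock In \emph{ICALP}, 2026. arXiv:2507.11260.

\bibitem[HLLW25]{HLLW25}
Lingxiao Huang, Jian Li, Pinyan Lu, and Xuan Wu.
\newblock Coresets for constrained clustering: General assignment constraints and improved size bounds.
\newblock In \emph{SODA}, 2025. arXiv:2301.08460.

\bibitem[HLW26]{HLW26}
Pengsen Huang, Yi Li, and Xuan Wu.
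\newblock Near-tight robust coresets for clustering in Euclidean spaces.
\newblock arXiv:2611.34063, 2026.

\bibitem[JL25]{JL25}
Shaofeng H.-C. Jiang and Jianing Lou.
\newblock Coresets for robust clustering via black-box reductions to vanilla case.
\newblock In \emph{ICALP}, 2025. arXiv:2502.07669.

\bibitem[LS10]{LS10}
Michael Langberg and Leonard J. Schulman.
\newblock Universal $\epsilon$-approximators for integrals.
\newblock In \emph{SODA}, pages 598--607, 2010.

\bibitem[NN19]{NN19}
Shyam Narayanan and Jelani Nelson.
\newblock Optimal terminal dimensionality reduction in Euclidean space.
\newblock In \emph{STOC}, pages 1064--1069, 2019.

\bibitem[OT03]{OT03}
W{\l}odzimierz Ogryczak and Arie Tamir.
\newblock Minimizing the sum of the $k$ largest functions in linear time.
\newblock \emph{Inf. Process. Lett.}, 85(3):117--122, 2003.

\bibitem[PSSW26]{PSSW27}
Milind Prabhu, Chris Schwiegelshohn, Sudarshan Shyam, and Erik Waingarten.
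\newblock Coresets for capacitated clustering via dual concentration.
\newblock arXiv:2611.09600, 2026.

\bibitem[SB14]{SB14}
Shai Shalev-Shwartz and Shai Ben-David.
\newblock \emph{Understanding Machine Learning: From Theory to Algorithms}.
\newblock Cambridge University Press, 2014.

\bibitem[Vos91]{Vos91}
Michael D. Vose.
\newblock A linear algorithm for generating random numbers with a given distribution.
\newblock \emph{IEEE Trans. Software Eng.}, 17(9):972--975, 1991.

\end{thebibliography}

\end{document}
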